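# Permutations and Queues without Ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** A permutation has a tie if two of its cycles have the same length. For the Chinese Restaurant Process with any parameter $\theta>0$, we show that the probability of seeing no tie in the first $n$ steps is asymptotic to $cn^{-\gamma}$, and we find $\gamma$ as an explicit integral. For uniform permutations $\gamma\approx0.4742$. The proof treats the cycles as tasks in a tandem of infinite-server queues. For every finite tandem with Poisson input and exponential service, it also gives the exact decay rate of the probability that no queue has yet needed a second server. Conditionally on the absence of ties, we obtain a central limit theorem for the number of cycles and, in continuous time, the limits in probability of the time averages of the cycle counts.

## 1 Introduction

The cycles of a large uniform random permutation are more likely than not to have pairwise different lengths. By a result of Lehmer [13], the probability of this event tends to $0.5614\ldots$. Call two cycles of equal length a *tie*. When the permutation is built one element at a time, ties come and go. How long does it take for the first one to appear? What does a permutation look like if it has avoided ties throughout its history?

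We study these questions for the Chinese Restaurant Process (CRP) with parameter $\theta>0$. Let $q_n$ be the probability that none of the first $n$ permutations has a tie. We will prove that, for some $c=c(\theta)>0$,

$$
q_n\sim c\,n^{-\gamma},\qquad 
\gamma=\theta-\frac1{2\pi}\int_0^\infty\log\Big(1+\frac{4\pi\theta^2}{\omega\sinh\pi\omega}\Big)\,d\omega. \tag{1}
$$

The question and the approach are suggested by Gnedin and Stark [9]. They identify the cycle counts, in continuous time, with the occupancies of a tandem of M/M/$\infty$ queues. They also follow a tagged cycle and compute the correlations between the numbers $L_1,L_2,\ldots$ of other cycles that it finds in the successive phases. The absence of ties means that these numbers vanish for all cycles at once, so that one server per phase would have sufficed. We solve this queueing problem for general service rates. The hyperbolic sine in (1) then comes from Euler's product over the rates $1,2,3,\ldots$.

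Ties between two competitors are well understood: the equalisation probability of the Pólya urn is computed in [2, 18]. For a Simon-type restaurant, Zheng [19] proves that the first table stays a largest one forever with positive probability. The functional limit of [9] for small cycles was extended by Galganov and Ilienko [8]. The event in (1) involves all pairs among a growing number of cycles, of all lengths, and we know of no earlier determination of its order of magnitude.

Our tools are classical. Non-colliding paths are handled by the switching argument of Karlin and McGregor [12], in the Pfaffian form going back to de Bruijn [4] and Stembridge [16]. A different connection between such paths and queues in series appears in [6]. Pfaffians and Wiener–Hopf methods gave the exact persistence exponent of the Potts chain [5], and FitzGerald, Tribe and Zaboronski [7] developed a rigorous theory for the kernels arising there. Like them, we arrive at a convolution operator with a correction of finite rank, though with a different type of symbol. Our formulas for the CRP describe a gas with interaction $-\log\tanh$, lattice versions of which were solved by Loutsenko and Spiridonov [14].

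## 2 Background

In the CRP, the permutation $\Pi^{(n+1)}$ is obtained from $\Pi^{(n)}$ by making $n+1$ a fixed point, with probability $\theta/(\theta+n)$, or by inserting it after any given element, with probability $1/(\theta+n)$. Let $K^{(n)}$ be the number of cycles. Along with $q_n$ we consider the probability $\bar q_n$ that the cycles present at step $n$ never tie with one another, whether before or after that step. Both sequences are nonincreasing, and $q_0=\bar q_0=1$.

Write the elements of each cycle increasingly in a row, with older cycles above younger ones. The history is free of ties exactly when these rows form a shifted standard Young tableau. A tableau with row lengths $n_1>\dots>n_m$ has probability $\theta^m\prod_i(n_i-1)!/(\theta)_n$, where $(\theta)_n$ is the rising factorial. The Schur–Thrall count of shifted tableaux [17] therefore gives

$$
Z_n(\theta):=\frac{(\theta)_n}{n!}\,q_n=\sum_m\ \sum_{\substack{n_1>\dots>n_m>0\\ n_1+\dots+n_m=n}}\frac{\theta^m}{n_1\cdots n_m}\prod_{i<j}\frac{n_i-n_j}{n_i+n_j}. \tag{2}
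$$

We use the embedding $\Pi(t)=\Pi^{(N(t))}$ described in [9, 10]. Here $N(\cdot)$ is independent of the CRP, starts at $0$, and jumps from $n$ to $n+1$ at rate $\theta+n$. Cycles are then born at the points of a Poisson process of rate $\theta$. They grow independently, passing from length $j$ to $j+1$ at rate $j$.

More generally, consider an initially empty tandem of $k$ infinite-server phases $S_1,S_2,\ldots$, where $1\le k\le\infty$. Tasks arrive at $S_1$ at Poisson rate $\theta$ and visit the phases in order. All sojourns are independent, and those in $S_j$ are exponential with rate $\mu_j>0$. We assume throughout that

$$
\sum_{j\le k}\mu_j^{-2}<\infty, \tag{3}
$$

which is no restriction for finite $k$. The *CRP tandem* has $k=\infty$ and $\mu_j=j$.

Let $C_j(t)$ be the occupancy of $S_j$. Two tasks *tie* if they are in the same phase at the same time. Put

$$
q(t)=\mathbb P[\text{no tie by time }t],\qquad 
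\bar q(t)=\mathbb P[\text{no two tasks arriving in }[0,t]\text{ ever tie}].
$$

Clearly $\bar q(t)\le q(t)$. For the CRP tandem, the negative binomial law of $N(t)$ gives the relation called pascalisation in [9]:

$$
q(t)=e^{-\theta t}\sum_{n\ge0}\frac{(\theta)_n}{n!}\,q_n\,(1-e^{-t})^n. \tag{4}
$$

The same relation holds between $\bar q(t)$ and $\bar q_n$.

We need three identities for Pfaffians, see [15, 16]. An antisymmetric matrix is specified by its entries with $i<j$. The empty Pfaffian is $1$. If the order is odd, the Pfaffian is taken after appending a last column of $1$'s and the matching row. Schur's identity, for either parity, reads

$$
\operatorname{Pf}\Big[\tanh\frac{x_j-x_i}2\Big]=\prod_{i<j}\tanh\frac{x_j-x_i}2. \tag{5}
$$

Next, let $X,Y$ be antisymmetric of the same even order, and let $X_U$ denote a principal submatrix. Summing over index sets $U$ of even size, we have

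$$
\operatorname{Pf}(X+Y)=\sum_U(-1)^{\sum_{i\in U}i-|U|/2}\operatorname{Pf}X_U\operatorname{Pf}Y_{U^c}, \tag{6}
$$

$$
\Big(\sum_U(-1)^{|U|/2}\operatorname{Pf}X_U\operatorname{Pf}Y_U\Big)^2=\det(I+XY). \tag{7}
$$

Identity (7) results from expanding the Pfaffian of $\left(\begin{smallmatrix}X&I\\-I&Y\end{smallmatrix}\right)$ by (6).

## 3 Ties among tagged tasks

Let $\xi_j,\xi_j'$ be independent unit exponential variables. By (3), the series $V=\sum_{j\le k}(\xi_j-\xi'_j)/\mu_j$ converges almost surely. Its sum has a symmetric density, exponentially decaying tails, and characteristic function

$$
G(\omega)=\prod_{j\le k}\frac{\mu_j^2}{\mu_j^2+\omega^2}.
$$

Define $a(x)=\mathbb E\operatorname{sgn}(x+V)$. For the CRP tandem $G(\omega)=\pi\omega/\sinh\pi\omega$, so $V$ is logistic and $a(x)=\tanh(x/2)$.

**Lemma 1.** *Consider $m$ tasks arriving at fixed times $s_1<\dots<s_m$.*

*(i) The probability that no two of them ever tie is $\operatorname{Pf}[a(s_j-s_i)]$.*

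*(ii) In the CRP tandem, the probability that no two of them tie by time $t>s_m$ is*

$$
\prod_{i<j}\tanh\frac{|x_i-x_j|}2,\qquad x_i=\log(2e^{t-s_i}-1).
$$

*Proof.* Put $x_i=MT_i$ in (5) and let $M\to\infty$. This gives $\prod_{i<j}\operatorname{sgn}(T_j-T_i)=\operatorname{Pf}[\operatorname{sgn}(T_j-T_i)]$ for all real $T_i$. Each term of a Pfaffian is a product over disjoint pairs, so for independent random variables $T_i$,

$$
\mathbb E\prod_{i<j}\operatorname{sgn}(T_j-T_i)=\operatorname{Pf}\big[\mathbb E\operatorname{sgn}(T_j-T_i)\big]. \tag{8}
$$

For (i), first let $k$ be finite, and let $T_i$ be the time when task $i$ leaves $S_k$. If there is no tie, the tasks leave in order of arrival and the product in (8) equals $1$. Otherwise, stop at the first tie. By the strong Markov property, exchanging the futures of the two tied tasks preserves the conditional law. It transposes two of the $T_i$, and so changes the sign of the product. Hence the event of a tie contributes zero to (8). Since $\mathbb E\operatorname{sgn}(T_j-T_i)=a(s_j-s_i)$, this proves (i). For an infinite tandem, apply the result to the first $k$ phases and let $k\to\infty$.

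For (ii), the same argument applies to $T_i=-Y_i$, where $Y_i$ is the length of cycle $i$ at time $t$. This length is geometric, with $\mathbb P[Y_i>r]=y_i^r$ and $y_i=1-e^{-(t-s_i)}=\tanh(x_i/2)$. Therefore

$$
\mathbb E\operatorname{sgn}(Y_i-Y_j)=\frac{y_i(1-y_j)-y_j(1-y_i)}{1-y_iy_j}=\tanh\frac{x_i-x_j}2,
$$

and (5) completes the proof. $\square$

In particular, cycles born at times $s_1,\ldots,s_m$ never tie with probability $\prod_{i<j}\tanh(|s_i-s_j|/2)$. This is exactly the product of the probabilities for the individual pairs.

## 4 Averaging over the arrivals

Let $v\ge0$ be a bounded continuous function. Let $x_1<\dots<x_m$ be the points of a Poisson process with intensity $v$ on $[0,\ell]$, and set

$$
F_\ell(v)=\mathbb E\operatorname{Pf}[a(x_j-x_i)].
$$

Lemma 1(i) says that $\bar q(t)=F_t(\theta)$ for every tandem. For the CRP tandem, Lemma 1(ii), identity (5) and the mapping theorem for Poisson processes give

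$$
q(t)=F_\ell(\tilde v),\qquad \ell=\log(2e^t-1),\qquad \tilde v(x)=\frac{\theta}{1+e^{-x}}. \tag{9}
$$

Put $d(x)=\operatorname{sgn}x-a(x)=\operatorname{sgn}(x)\,\mathbb P[|V|>|x|]$, and introduce the antisymmetric kernels

$$
D(x,y)=d(y-x),\qquad H^v(x,y)=\operatorname{sgn}(y-x)\,v(x)v(y)\exp\Big(-2\Big|\int_x^yv\Big|\Big).
$$

A subscript $\ell$ indicates the corresponding operator on $L^2(0,\ell)$. These operators are Hilbert–Schmidt, so their product is trace class.

**Lemma 2.** *We have $F_\ell(v)^2=\det(I+D_\ell H^v_\ell)$.*

*Proof.* Write $a=-d+\operatorname{sgn}$ and apply (6). If $m$ is odd, border the first matrix by zeros and the second by ones. All principal Pfaffians of the sign matrix equal $1$. For $U=\{i_1<\dots<i_{2r}\}$, the exponent in (6) has the parity of $\sum_j(i_{2j}-i_{2j-1}-1)$. This is the number of points in the open intervals $(x_{i_{2j-1}},x_{i_{2j}})$.

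A Poisson variable $N$ with mean $\nu$ satisfies $\mathbb E(-1)^N=e^{-2\nu}$. Hence the multivariate Mecke formula gives

$$
F_\ell(v)=\sum_{r\ge0}(-1)^r\!\!\int\limits_{0<x_1<\dots<x_{2r}<\ell}\!\!\operatorname{Pf}[D(x_i,x_j)]\prod_{j=1}^rH^v(x_{2j-1},x_{2j})\,dx. \tag{10}
$$

The interchange of sum and expectation is justified by Hadamard's inequality: a Pfaffian of order $2r$ with entries bounded by $M$ has modulus at most $M^r(2r)^{r/2}$.

For $i<j$, the entry $H^v(x_i,x_j)$ has the form $b_ic_j$. Any such matrix of order $2r$ has Pfaffian $\prod_j b_{2j-1}c_{2j}$. This follows by induction from the expansion along the first row, in which the terms from columns $3,\ldots,2r$ cancel in consecutive pairs. So the product in (10) can be replaced by $\operatorname{Pf}[H^v(x_i,x_j)]$.

It remains to see that the square of the resulting series is $\det(I+D_\ell H^v_\ell)$. For antisymmetric kernels that are constant on the squares of a dyadic grid, this is (7). Replace our two kernels by their averages over such squares, and refine the grid. The averages converge boundedly almost everywhere, hence also in Hilbert–Schmidt norm. The determinants therefore converge, and so do the series, by Hadamard's inequality and dominated convergence. $\square$

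## 5 The first tie in a tandem

Define

$$
\psi(\omega)=\frac{\omega^2+4\theta^2G(\omega)}{\omega^2+4\theta^2},\qquad 
\kappa(x)=\frac1\pi\int_0^\infty\cos(\omega x)\log\psi(\omega)\,d\omega .
$$

**Theorem 1.** *For every tandem satisfying (3), $\bar q(t)\sim Be^{-\gamma t}$ as $t\to\infty$, locally uniformly in $\theta>0$. Here*

$$
\gamma=\theta-\frac1{2\pi}\int_0^\infty\log\Big(1+\frac{4\theta^2}{\omega^2}\prod_{j\le k}\frac{\mu_j^2}{\mu_j^2+\omega^2}\Big)\,d\omega \tag{11}
$$

*lies strictly between $0$ and $\theta$, and*

$$
B=\exp\Big(\frac12\int_0^\infty x\,\kappa(x)^2\,dx-\int_0^\infty e^{-2\theta x}\kappa(x)\,dx\Big). \tag{12}
$$

*Proof.* Write $\lambda=2\theta$ and $\hat u(\omega)=\int e^{i\omega x}u(x)\,dx$. For $v\equiv\theta$ the kernel $H=H^v$ is $h(y-x)$, where $h(x)=\theta^2\operatorname{sgn}(x)e^{-\lambda|x|}$. We have

$$
\hat d(\omega)=\frac{2i(1-G(\omega))}{\omega},\qquad \hat h(\omega)=\frac{2i\theta^2\omega}{\omega^2+\lambda^2},\qquad 1+\hat d\,\hat h=\psi .
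$$

Let $W$ be the Wiener–Hopf operator on $L^2(0,\infty)$ with symbol $\psi$, that is, the identity plus the operator with kernel $(d*h)(y-x)$. The kernel of $D_\ell H_\ell$ is $\int_0^\ell d(u-x)h(y-u)\,du$. Subtracting the ranges $u<0$ and $u>\ell$ from the full convolution gives

$$
T_\ell:=I+D_\ell H_\ell=W_\ell+f\otimes g+Jf\otimes Jg, \tag{13}
$$

where

$$
f(x)=\theta^2\int_0^\infty d(x+u)e^{-\lambda u}\,du,\qquad g(x)=e^{-\lambda x}.
$$

Here $f\otimes g$ has kernel $f(x)g(y)$, and $(Ju)(x)=u(\ell-x)$. Functions are restricted to $(0,\ell)$, or extended from it by zero, as needed. We treat $W_\ell$ first and the rank-two correction afterwards.

On the real line $\psi$ is even and positive, with $\psi(0)=\psi(\pm\infty)=1$. Since $V$ has exponential moments, $G$ is bounded and analytic in a horizontal strip. In a narrower strip $\log\psi$ is therefore analytic and $O((1+|\omega|)^{-2})$. Shifting the contour gives $\kappa(x)=O(e^{-\varepsilon|x|})$ for some $\varepsilon>0$, locally uniformly in $\theta$. We have the factorisation

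$$
\psi=\psi_+\psi_-,\qquad \psi_\pm(\omega)=\exp\int_0^\infty e^{\pm i\omega x}\kappa(x)\,dx .
$$

The numbers $\psi_\pm(0)$ are equal and positive with product $1$, so both equal $1$.

We use the Kac–Akhiezer formula [1, 11] in the exact form proved by Basor and Chen [3]. It applies when the symbol is bounded away from zero and has index zero, $\psi-1$ is bounded and integrable, and the convolution kernel is integrable against $1+|x|$. These conditions hold here. For an even symbol the formula states that

$$
\det W_\ell=\exp\Big(\ell\kappa(0)+\int_0^\infty x\kappa(x)^2dx\Big)\det(I-Q_\ell), \tag{14}
$$

where $Q_\ell$ acts on $L^2(\ell,\infty)$ with kernel $\int_0^\infty\phi(x+z)\phi(z+y)\,dz$, and $\hat\phi=\psi_-/\psi_+-1$. The convolution series $\phi=\sum_{n\ge1}(-\kappa\operatorname{sgn})^{*n}/n!$ shows that $\phi(x)=O(e^{-\varepsilon|x|/2})$. The trace norm of $Q_\ell$ is at most $\int_\ell^\infty x\phi(x)^2dx$. So the last factor in (14) tends to $1$, locally uniformly in $\theta$.

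The operator $W_\ell$ is self-adjoint, commutes with $J$, and is bounded below by $\min\psi>0$. It follows that $W_\ell^{-1}\to W^{-1}$ strongly. By (13), $\det T_\ell=\det W_\ell\cdot\det M_\ell$, where

$$
M_\ell=\begin{pmatrix}b_\ell&b_\ell'\\ b'_\ell&b_\ell\end{pmatrix},\qquad 
b_\ell=1+\langle g,W_\ell^{-1}f\rangle,\qquad b_\ell'=\langle Jg,W_\ell^{-1}f\rangle .
$$

Since $Jg\to0$ weakly, we obtain

$$
M_\ell\to bI,\qquad b=1+\langle f,W^{-1}g\rangle. \tag{15}
$$

The operators $W_\ell^{-1}$ and the functions $f,g$ are norm-continuous in $\theta$, uniformly in $\ell$. Hence this convergence is also locally uniform.

To evaluate $b$, let $\mathcal H_+$ and $\mathcal H_-$ be the Hardy spaces of Fourier transforms of $L^2(0,\infty)$ and $L^2(-\infty,0)$. Put $\beta=\psi_+(i\lambda)=\psi_-(-i\lambda)$. The function $r=W^{-1}g$ has transform

$$
\hat r(\omega)=\frac1{\beta\,\psi_+(\omega)(\lambda-i\omega)}.
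$$

Indeed, this expression lies in $\mathcal H_+$, while $\psi\hat r-(\lambda-i\omega)^{-1}=(\psi_-/\beta-1)/(\lambda-i\omega)$ lies in $\mathcal H_-$.

Since $r$ vanishes on the negative half-line, we may extend $f$ to $\mathbb R$ by its defining formula. Then

$$
\hat f(\omega)=\frac{\theta^2\hat d(\omega)}{\lambda+i\omega}=(\psi(\omega)-1)\,\frac{\lambda-i\omega}{2i\omega},
$$

and Parseval's identity gives

$$
\langle f,r\rangle=\frac1{2\pi\beta}\int_{-\infty}^\infty\Big[(\psi_+-1)+\Big(1-\frac1{\psi_-}\Big)\Big]\frac{\lambda-i\omega}{2i\omega}\,\frac{d\omega}{\lambda+i\omega}.
$$

Both terms in the square brackets are analytic near $0$ and vanish there. After multiplication by $(\lambda-i\omega)/(2i\omega)$ they lie in $\mathcal H_+$ and $\mathcal H_-$, respectively. The second contributes zero, because $(\lambda+i\omega)^{-1}\in\mathcal H_-$. By Cauchy's formula at $\omega=i\lambda$, the first contributes $(1-\beta)/\beta$. Thus $b=1/\beta$.

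Lemma 2 with (14) and (15) now yields $\bar q(t)\sim Be^{t\kappa(0)/2}$. Since $\int_0^\infty\log(1+4\theta^2/\omega^2)\,d\omega=2\pi\theta$, the number $-\kappa(0)/2$ equals (11). It is positive because $\psi(\omega)<1$ for real $\omega\ne0$, and it is less than $\theta$ by (11). $\square$

Until the first tie, the tandem behaves like a line of single servers without waiting rooms. The first tie is the first moment when a task in that line would be blocked or lost.

**Corollary 1.** *In a finite tandem, $q(t)\sim Ae^{-\gamma t}$ for some $A>0$. Moreover,*

$$
\gamma=\theta+\frac12\sum_{j=1}^k\mu_j-\frac12\sum_{i=0}^kz_i,
$$

*where $z_0,\dots,z_k$ are the roots with positive real part, counted with multiplicity, of*

$$
z^2\prod_{j=1}^k(\mu_j^2-z^2)=4\theta^2\prod_{j=1}^k\mu_j^2 .
$$

*Proof.* From each of the $2^k$ states without ties, the tasks present have a positive probability of leaving without tying with one another. So $q(t)/\bar q(t)$ is bounded above and below. The chain killed at the first tie is finite and irreducible, and the Perron–Frobenius theorem gives the asymptotics. The argument of the logarithm in (11) equals $\prod_i(1+z_i^2/\omega^2)\big/\prod_j(1+\mu_j^2/\omega^2)$. It remains to use $\int_0^\infty\log(1+z^2/\omega^2)\,d\omega=\pi z$ for $\Re z>0$. $\square$

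Thus the principal eigenvalue of a matrix of order $2^k$ is determined by a polynomial of degree $k+1$ in $z^2$, and it does not depend on the order of the servers. For $k=1$ we get $\gamma=\theta+\frac12\mu_1-\frac12\sqrt{\mu_1^2+4\theta\mu_1}$, as the two-state chain confirms.

Condition (3) cannot be dropped from Theorem 1. If it fails, the partial products of $G$ tend to zero in $L^1$, so the densities of the partial sums of $V$ tend to zero uniformly. By Lemma 1 for the first $k$ phases, any two tasks then tie almost surely.

## 6 The first tie in the CRP

From now on $k=\infty$ and $\mu_j=j$, so that (11) becomes the exponent in (1). Let $\tilde H=H^{\tilde v}$, with $\tilde v$ as in (9).

**Theorem 2.** *As $n\to\infty$, locally uniformly in $\theta>0$,*

$$
\bar q_n\sim\frac{\Gamma(\theta)}{\Gamma(\theta-\gamma)}\,B\,n^{-\gamma},\qquad 
q_n\sim\frac{\Gamma(\theta)}{\Gamma(\theta-\gamma)}\,BR\,(2n)^{-\gamma}.
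$$

*Here $\gamma$ is given by (1) and $B$ by (12). The factor $R$ is positive and continuous in $\theta$, and it is determined by the Fredholm determinant*

$$
R^2=\det\big((I+DH)^{-1}(I+D\tilde H)\big)\quad\text{on }L^2(0,\infty).
$$

*Proof.* We first compare $F_\ell(\tilde v)$ with $F_\ell(\theta)$. Put $\Delta=\tilde H-H$. For $0\le x<y$ we have $\tilde v(x)=\theta+O(e^{-x})$ and $\int_x^y\tilde v=\theta(y-x)+O(e^{-x})$. Hence

$$
\Delta(x,y)=O\big(e^{-x-2\theta(y-x)}\big)=O\big(e^{-2\delta(x+y)}\big)
$$

for some $\delta>0$, and by antisymmetry the last bound holds for all $x,y\geq0$. The kernels $D(x,u)e^{-\delta u}$ and $e^{\delta u}\Delta(u,y)$ are therefore square integrable on $(0,\infty)^2$. Their truncations converge in Hilbert–Schmidt norm, so $D_\ell\Delta_\ell\to D\Delta$ in trace norm.

On the half-line, $T:=I+DH=W+f\otimes g$ is invertible because $b\ne0$. For large $\ell$ and fixed $u\in L^2(0,\infty)$, inverting (13) gives

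$$
T_\ell^{-1}u=W_\ell^{-1}(u-\alpha_\ell f-\alpha_\ell'Jf),\qquad
\binom{\alpha_\ell}{\alpha'_\ell}=M_\ell^{-1}\binom{\langle g,W_\ell^{-1}u\rangle}{\langle Jg,W_\ell^{-1}u\rangle}.
$$

By (15), $\alpha_\ell\to\langle g,W^{-1}u\rangle/b$ and $\alpha_\ell'\to0$. So the operators $T_\ell^{-1}$ are uniformly bounded and converge strongly to $T^{-1}$. It follows that $T_\ell^{-1}D_\ell\Delta_\ell\to T^{-1}D\Delta$ in trace norm. Lemma 2 then yields

$$
\frac{F_\ell(\tilde v)^2}{F_\ell(\theta)^2}=\det(I+T_\ell^{-1}D_\ell\Delta_\ell)\longrightarrow\det(I+T^{-1}D\Delta)=R^2 .
$$

For large $\ell$, the factors $T_\ell^{-1}$ and $D_\ell\Delta_\ell$ are locally equicontinuous in $\theta$, in operator norm and trace norm respectively. So the convergence is locally uniform and $R$ is continuous. By (9) and Theorem 1,

$$
q(t)\sim Ae^{-\gamma t},\qquad A=2^{-\gamma}BR. \tag{16}
$$

The inequality $q(t)\ge\bar q(t)$ shows that $R\ge2^\gamma$, so the constant is indeed positive.

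We now return to discrete time. Write $p(\theta)=\theta-\gamma>0$. To obtain local uniformity, let $\theta_n\to\theta$, and evaluate all probabilities at $\theta_n$. For fixed $s>0$, put $1-e^{-t}=e^{-s/n}$ in (4). Then (16) gives

$$
n^{-p(\theta_n)}\sum_{j\ge0}Z_j(\theta_n)e^{-sj/n}\longrightarrow A\,s^{-p},\qquad p=p(\theta).
$$

By the continuity theorem for Laplace transforms, for $0<x<y$,

$$
n^{-p(\theta_n)}\sum_{xn\le j\le yn}\frac{(\theta_n)_j}{j!}\,q_j\longrightarrow\frac{A\,(y^p-x^p)}{\Gamma(p+1)} .
$$

In this range $(\theta_n)_j/j!\sim j^{\theta_n-1}/\Gamma(\theta)$ uniformly, and $q_j$ is nonincreasing. The choices $(x,y)=(1,1+\varepsilon)$ and $(1-\varepsilon,1)$ therefore bound $q_n$ from below and from above. Letting $\varepsilon\to0$ gives $n^{\gamma(\theta_n)}q_n\to A\,\Gamma(\theta)/\Gamma(p)$.

The same argument applies to $\bar q_n$, with $B$ in place of $A$. $\square$

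For $\theta=1$, numerical integration gives $\gamma\approx0.4742$. So the first tie among growing uniform permutations occurs almost surely, but its waiting time has infinite mean. The exact values from (2) give $n^\gamma q_n\approx0.822,\ 0.812,\ 0.814$ for $n=5,6,10$. We have not found a closed form for $R$ comparable to (12).

## 7 Cycle counts in the absence of ties

The effect of conditioning can be read off by differentiating (11) in its parameters. The answers involve the function

$$
\Phi(\omega)=\frac{4\pi\theta^2}{4\pi\theta^2+\omega\sinh\pi\omega}.
$$

**Theorem 3.** *Conditionally on the absence of ties in the first $n$ steps, as $n\to\infty$,*

$$
\frac{K^{(n)}-\eta\log n}{\sigma\sqrt{\log n}}\stackrel d\to{\rm N}(0,1),\qquad 
\eta=\frac1\pi\int_0^\infty\Phi\,d\omega,\qquad \sigma^2=\frac2\pi\int_0^\infty\Phi(1-\Phi)\,d\omega .
$$

*Proof.* By (2), the conditional expectation of $\exp(uK^{(n)})$ is $Z_n(\theta e^u)/Z_n(\theta)$. Take $u=s/\sqrt{\log n}$ with $s$ real. By the local uniformity in Theorem 2 and the continuity of the constants, this ratio equals

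$$
(1+o(1))\,n^{p(\theta e^u)-p(\theta)}.
$$

Differentiation under the integral in (1) gives $p(\theta e^u)-p(\theta)=\eta u+\sigma^2u^2/2+o(u^2)$. So the moment generating functions of the normalised counts converge to that of the normal law. $\square$

Gnedin and Stark [9] show that $\Pi(\cdot)$ is a derangement for a limiting proportion $e^{-\theta}$ of the time. The next result gives the corresponding time averages along histories without ties. Its proof uses the freedom to vary the service rates.

**Theorem 4.** *Fix $j\ge1$. Conditionally on the absence of ties up to time $t$, as $t\to\infty$,*

$$
\frac1t\int_0^tC_j(s)\,ds\longrightarrow\rho_j:=\frac1\pi\int_0^\infty\frac{j}{j^2+\omega^2}\,\Phi(\omega)\,d\omega
$$

*in probability. In particular, the proportion of time spent as a derangement tends to $1-\rho_1$ in conditional probability.*

*Proof.* Put $X_t=\int_0^tC_j(s)\,ds$, and let $\tau$ be the time of the first tie. For finite $k\ge j$, let $\tau_k\ge\tau$ be the time of the first tie in $S_1,\dots,S_k$.

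For $|u|<j$, let $\mathbb P'$ govern the tandem of these $k$ phases in which the rate $j$ is changed to $j+u$ and the arrival rate to $\theta'=\theta j/(j+u)$. The likelihood ratio on $[0,t]$ is

$$
\frac{d\mathbb P'}{d\mathbb P}=\Big(\frac{j}{j+u}\Big)^{C_1(t)+\dots+C_j(t)}\exp\{(\theta-\theta')t-uX_t\},
$$

because the number of arrivals exceeds the number of departures from $S_j$ by $C_1(t)+\dots+C_j(t)$. On the event $\{\tau_k>t\}$ this sum is at most $j$. Applying Corollary 1 and (11) under $\mathbb P'$, we obtain

$$
\lim_{t\to\infty}\frac1t\log\mathbb E[e^{-uX_t};\tau_k>t]=p_k(u)-\theta,
$$

where

$$
p_k(u)=\frac1{2\pi}\int_0^\infty\log\Big(1+\frac{4\theta^2}{\omega^2}\,\frac{j^2+\omega^2}{(j+u)^2+\omega^2}\prod_{i\le k}\frac{i^2}{i^2+\omega^2}\Big)\,d\omega .
$$

Use $\{\tau>t\}\subset\{\tau_k>t\}$, divide by (16), and let $k\to\infty$ by dominated convergence. This gives

$$
\limsup_{t\to\infty}\frac1t\log\mathbb E[e^{-uX_t}\mid\tau>t]\le p_\infty(u)-p_\infty(0)=-\rho_ju+o(u)
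$$

as $u\to0$. Markov's inequality, with small $u$ of either sign, shows that $\mathbb P[\,|X_t/t-\rho_j|>\varepsilon\mid\tau>t]$ decays exponentially for every $\varepsilon>0$. The last assertion follows because $C_1(s)\in\{0,1\}$ before the first tie. $\square$

For $\theta=1$ the constants are $\eta\approx0.3336$, $\sigma^2\approx0.1484$ and $\rho_1\approx0.245$. A uniform permutation conditioned never to have had a tie thus has about one third of the usual number of cycles. On the continuous time scale it has been a derangement for about $75.5\%$ of its history, compared with $36.8\%$ without the conditioning.

## References

1. N. I. Akhiezer, A continual analogue of some theorems on Toeplitz matrices, *Ukrain. Mat. Zh.* 16 (1964).
2. T. Antal, E. Ben-Naim and P. L. Krapivsky, First-passage properties of the Pólya urn process, *J. Stat. Mech.* (2010), P07009.
3. E. L. Basor and Y. Chen, A note on Wiener–Hopf determinants and the Borodin–Okounkov identity, *Integral Equations Operator Theory* 45 (2003); arXiv:math/0202062.
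4. N. G. de Bruijn, On some multiple integrals involving determinants, *J. Indian Math. Soc.* 19 (1955).
5. B. Derrida, V. Hakim and V. Pasquier, Exact exponent for the number of persistent spins in the zero-temperature dynamics of the one-dimensional Potts model, *J. Stat. Phys.* 85 (1996).
6. A. B. Dieker and J. Warren, Series Jackson networks and non-crossing probabilities, arXiv:0808.0513.
7. W. FitzGerald, R. Tribe and O. Zaboronski, Asymptotic expansions for a class of Fredholm Pfaffians and interacting particle systems, *Ann. Probab.* 50 (2022); arXiv:2107.14504.
8. O. Galganov and A. Ilienko, Scaling limit for small blocks in the Chinese restaurant process, arXiv:2502.05578.
9. A. Gnedin and D. Stark, Random permutations and queues, arXiv:2209.12781.
10. P. Joyce and S. Tavaré, Cycles, permutations and the structure of the Yule process with immigration, *Stochastic Process. Appl.* 25 (1987).
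11. M. Kac, Toeplitz matrices, translation kernels and a related problem in probability theory, *Duke Math. J.* 21 (1954).
12. S. Karlin and J. McGregor, Coincidence probabilities, *Pacific J. Math.* 9 (1959).
13. D. H. Lehmer, On reciprocally weighted partitions, *Acta Arith.* 21 (1972).
14. I. Loutsenko and V. Spiridonov, Spectral self-similarity, one-dimensional Ising chains and random matrices, *Nuclear Phys. B* 538 (1999).
15. E. M. Rains, Correlation functions for symmetrized increasing subsequences, arXiv:math/0006097.
16. J. R. Stembridge, Nonintersecting paths, Pfaffians, and plane partitions, *Adv. Math.* 83 (1990).
17. R. M. Thrall, A combinatorial problem, *Michigan Math. J.* 1 (1952).
18. T. C. Wallstrom, The equalization probability of the Pólya urn, *Amer. Math. Monthly* 119 (2012).
19. Y. Zheng, Can the root cluster remain largest forever in random recursive tree percolation?, arXiv:2606.01881.
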